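\documentclass[11pt]{article}
\usepackage{times,parskip,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\FDB}{\mathcal{F}^d_{\mathrm{DB}}[H;R]}
\newcommand{\FRB}{\mathcal{F}^d_{\mathrm{RB}}[H;\Delta]}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\val}{\mathrm{val}}

\title{The Complexity of Making the Gradient Small\\ Does Not Decompose in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{foster} showed that in high dimension, the cost of finding an $\eps$-stationary point of a smooth convex function from stochastic gradients is, up to logarithms, the deterministic oracle complexity plus the sample complexity. In dimension $d$ the same principle predicts $\tilde O(d+\sigma^2/\eps^2)$ queries. We show that this prediction is wrong by a polynomial factor: every randomized algorithm needs $\tilde\Omega\big(d\,(\sigma/\eps)^{4/13}\big)$ queries. The bound holds for additive Gaussian noise with a fixed, known covariance, even if the algorithm also receives function values to inverse-polynomial accuracy. The separation persists when the condition number is polynomial in $d$. The same instances give a negative answer to an open problem of \citet{marsden}.

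The main tool is a new way to smooth a maximum of many functions. Under adaptive queries, each gradient of the smoothed maximum can be described, up to negligible error, by logarithmically many bits. This makes counting arguments available for smooth convex problems.
\end{abstract}

\section{Introduction}

An algorithm for stochastic convex optimization has to locate a good point, and it has to average out noise. In the classical dimension-free theory these two costs add \citep{ny,lan}. \citet{foster} extended this principle to the task of finding $x$ with $\nrm{\nabla F(x)}\le\eps$. For an $H$-smooth convex function with a minimizer within distance $R$, and gradient variance $\sigma^2$, the complexity is $\tilde\Theta(\sqrt{HR/\eps}+\sigma^2/\eps^2)$. The first term is the complexity with exact gradients. The second is the sample complexity when each sampled loss is revealed in full.

The first term is only the right one when the dimension is large. In $\R^d$, cutting-plane methods need $O(d\log(HR/\eps))$ exact gradients. Both ingredients of the decomposition then depend logarithmically on smoothness, and their sum is $\tilde O(d+\sigma^2/\eps^2)$. If stochastic gradients could achieve this sum, ill-conditioning would cost only about $d$ extra queries at any noise level.

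For function value suboptimality $\delta$, \citet[Open Problem 1]{marsden} ask whether $\tilde O(d+\sigma^2R^2/\delta^2)$ queries suffice. They prove this rate for noise that is spread evenly over all directions. Under a variance bound alone they obtain $\tilde O(d+d\sigma^2R^2/\delta^2)$, building on \citet{sz}.

We show that the decomposition fails for both criteria, and that it fails in a very favorable setting: a smooth objective, Gaussian noise independent of the query point, and nearly exact function values.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
 & Deterministic oracle & Sample complexity & Stochastic first-order oracle\\\hline
Unrestricted $d$ & $\tilde\Theta\big(\sqrt{HR/\eps}\big)$ & $\tilde\Theta(\sigma^2/\eps^2)$ & $\tilde\Theta\big(\sqrt{HR/\eps}+\sigma^2/\eps^2\big)$\\
Dimension $d$, large $H$ & $\tilde O(d)$ & $\tilde O(\sigma^2/\eps^2)$ & $\tilde\Omega\big(d\,(\sigma/\eps)^{4/13}\big)$ (Theorem~\ref{thm:main})\\\hline
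\end{tabular}
\caption{Complexity of finding an $\eps$-stationary point of a smooth convex function. The first row is from \citet{foster} and the references there. The sample complexity bounds assume convex losses.}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove a lower bound in which dimension and noise multiply (Theorem~\ref{thm:main}). When $d=\sigma^2/\eps^2$, the deterministic complexity and the sample complexity are both $\tilde O(d)$, but the stochastic first-order complexity is $\tilde\Omega(d^{15/13})$.
\item We obtain the same bound for function value suboptimality (Corollary~\ref{cor:value}), which answers the question of \citet{marsden}.
\item We construct a smooth convex approximation of the maximum whose gradients reveal few bits (Theorem~\ref{thm:smooth}).
\end{itemize}
We do not prove a matching upper bound, so the exact exponent of $\sigma/\eps$ remains open.

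\textbf{The source of the difficulty.} Our objective has a narrow valley, and the useful gradients are visible only on its floor. Locating the floor above one new position takes about $d$ queries. Without noise this cost is paid once, because the gradients also show where the valley leads. With noise, the direction of the valley is hidden, and the cost must be paid repeatedly.

\textbf{Relation to earlier techniques.} Along the valley we place the chain function of \citet{nem94}, randomly rotated as in \citet{ws}. We protect it with a variant of the wall function of \citet{bubeck}. Our union bound over short transcripts resembles the description-length argument of \citet{dwork}. The smoothing uses random offsets to prevent ties, as in the isolation lemma \citep{mvv} and in exponential-shift clustering \citep{mpx}. The effect of dimension on the \emph{sample} complexity of stationarity is a separate question, studied by \citet{areces}.

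\section{Setup}

All norms are Euclidean unless marked otherwise, logarithms are natural, and the initial point is the origin. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in the problem parameters.

\textbf{Function classes.} We consider convex $F:\R^d\to\R$ that have an $H$-Lipschitz gradient and attain their minimum. The \emph{domain-bounded} class $\FDB$ requires a minimizer of norm at most $R$. The \emph{range-bounded} class $\FRB$ requires $F(0)-\min F\le\Delta$.

\textbf{Oracle classes.} On a query $x$, a \emph{stochastic first-order oracle} draws a fresh $z$ and returns $f(x;z)$ and $\nabla f(x;z)$. These are unbiased for $F(x)$ and $\nabla F(x)$, and $\E\nrm{\nabla f(x;z)-\nabla F(x)}^2\le\sigma^2$. We use the special case
\[
f(x;z)=F(x)+\ip{\xi}{x}+\zeta,\qquad \xi\sim N(0,\Sigma),\quad \zeta\sim N(0,\varsigma^2),\quad \mathrm{tr}\,\Sigma\le\sigma^2 .
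\]
Each $f(\cdot;z)$ is then convex and $H$-smooth. We also give the algorithm the number $F(x)+\zeta'$, where $\zeta'\sim N(0,\varsigma^2)$ and $\xi,\zeta,\zeta'$ are independent. We call this the \emph{Gaussian oracle with value accuracy $\varsigma$}. The algorithm knows $\Sigma$ and $\varsigma$. A lower bound for this oracle is a lower bound for stochastic first-order oracles.

\textbf{Minimax oracle complexity.} We write $\mathsf m_\eps(\mathcal F)$ for the least number of queries with which some algorithm guarantees $\E\nrm{\nabla F(\hat x)}\le\eps$ for all $F\in\mathcal F$. Algorithms may be randomized, may query anywhere in $\R^d$, and have unlimited memory and computation.

\textbf{Recap: the two terms of the decomposition.} With exact values and gradients, the center-of-gravity method reaches suboptimality $\eps^2/(2H)$, and hence an $\eps$-stationary point, in $O(d\log(HR/\eps))$ queries \citep{ny}. When whole convex losses $f(\cdot;z)$ are revealed, $O\big((\sigma^2/\eps^2)\log^3(HR/\eps)\big)$ samples suffice \citep[Corollary 2]{foster}.

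\section{Stochastic First-Order Complexity in Finite Dimension}\label{sec:main}

Our main result has an integer parameter $b$, which trades the strength of the bound against the condition number it requires.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $d\ge C$ and $2\le b\le d$ be integers, and suppose that
\[
C\sqrt{\log d}\le\frac{\sigma}{\eps}\le d,\qquad \log\frac{HR}{\eps}\ge\frac{C\log^2d}{\log b}.
\]
Then there is a Gaussian oracle with value accuracy $\varsigma\le\eps R/d^2$ for which
\[
\mathsf m_\eps\big(\FDB\big)\ \ge\ \frac{c\,d}{b\log^2d}\Big(\frac{\sigma}{\eps}\Big)^{4/13}.
\]
The same holds for $\FRB$, with $H\Delta/\eps^2$ in place of $HR/\eps$ and with $\varsigma\le\Delta/d^2$.
\end{theorem}

The restriction $\sigma/\eps\le d$ loses nothing, since otherwise the bound is below the statistical term $\sigma^2/\eps^2$. To see the separation, take $\sigma^2/\eps^2=d$.
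\begin{itemize}
\item With $b=2$ and $\log(HR/\eps)=\Theta(\log^2d)$, both terms of the decomposition are $\tilde O(d)$, while the lower bound is $\tilde\Omega(d^{15/13})$.
\item With $b=\lceil d^{\alpha}\rceil$ for a fixed $0<\alpha<2/13$, the polynomial condition number $HR/\eps=d^{C/\alpha}$ already forces $\tilde\Omega(d^{15/13-\alpha})$ queries.
\end{itemize}

The proof shows that the output has a large function value, which gives the following.

\begin{corollary}\label{cor:value}
Let $d\ge C$ and $C\sqrt{\log d}\le\sigma R/\delta\le d/2$. Consider differentiable convex functions on $\R^d$ with a minimizer of norm at most $R$ and Lipschitz constant at most $12d^4\delta/R$. Finding a $\delta$-suboptimal point with probability $2/3$, from unbiased gradients of variance at most $\sigma^2$, requires $\Omega\big(d\,(\sigma R/\delta)^{4/13}/\log^2d\big)$ queries. In particular, $\tilde O(d+\sigma^2R^2/\delta^2)$ queries do not suffice.
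\end{corollary}

Both results are proved in Appendix~\ref{app:main}. Here is the idea, in units where $\eps$ and $R$ are constants.

Write $x=(y,w)\in\R^p\times\R^{d-p}$, with $p$ much smaller than $d$. The objective is a smoothed maximum of an outer function of $y$ and the valley term $\nrm{\Lambda w-Uy}_\infty$, where $U$ is a hidden Gaussian matrix and $\Lambda$ is a scalar. The outer function reveals $k$ hidden directions one at a time, and only at points where $\Lambda w\approx Uy$. We show that the $y$-parts of these points are robustly linearly independent. The algorithm must therefore learn $\Omega(dk)$ bits about $U$.

Three requirements determine the amount of noise.
\begin{enumerate}
\item Each new point leaves the span of its predecessors by about $k^{-3/2}$. For this to move the valley floor, the entries of $U$ need variance about $k^3$.
\item A typical row of $U$ is observed about $k$ times and must stay hidden. So the noise needs variance about $k^4$ in each coordinate of $y$.
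\item The algorithm must not be able to imitate a new direction by combining old queries. The wall function prevents this once $p\approx k^{5/2}$.
\end{enumerate}
The total variance is thus about $k^{13/2}$, and $k\approx(\sigma/\eps)^{4/13}$.

\section{Smoothing Without Revealing Information}\label{sec:smooth}

The counting above needs each query to reveal few bits about $U$. This is natural for a nonsmooth maximum, where a subgradient names one active piece. Standard smoothing destroys the property. Once the algorithm has brought many pieces into a tie, the gradient of a softmax or Moreau envelope lists all of their weights, and a single query measures many coordinates of $Uy$.

We add new affine pieces that cover the ties, then further pieces that cover the new ties, and so on. At the end, any two tied pieces have almost the same gradient, so a final softmax is harmless. The number of pieces is enormous, but an adaptive algorithm only ever meets pieces that have a short description in terms of those it has already seen.

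\begin{theorem}\label{thm:smooth}
Let $N,T,b\ge2$ and $Q\ge\max\{N,T,b,100\}$ be integers. There exist a finite set $\cN$ of \emph{labels}, probability vectors $(\lambda_\nu)_{\nu\in\cN}$ in $\R^N$, random offsets $(c_\nu)_{\nu\in\cN}$, a number $\tau\ge\exp(-O(\log^2Q/\log b))$, and a fixed set $\cT\subseteq\cN^T$ with $|\cT|\le Q^{7bT}$, with the following properties. For $q\in\R^N$ define
\[
\nu(q)=\arg\max_{\nu\in\cN}\big\{\ip{\lambda_\nu}{q}+c_\nu\big\},\qquad
M(q)=\tau\log\sum_{\nu\in\cN}\exp\Big(\frac{\ip{\lambda_\nu}{q}+c_\nu}{\tau}\Big),
\]
breaking ties by a fixed order.
\begin{enumerate}
\item With probability at least $0.99$, the following hold for all $q$:
\begin{enumerate}
\item $\max_aq_a\le M(q)\le\max_aq_a+1/Q$;
\item every coordinate $a$ in the support of $\lambda_{\nu(q)}$ has $q_a\ge\max_{a'}q_{a'}-1/Q$;
\item $\nrm{\nabla M(q)-\lambda_{\nu(q)}}_1\le1/Q$.
\end{enumerate}
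\item Fix any rule that chooses $q^t$ as a function of $\nu(q^1),\dots,\nu(q^{t-1})$. With probability at least $0.98$, the sequence $(\nu(q^1),\dots,\nu(q^T))$ lies in $\cT$.
\end{enumerate}
\end{theorem}

For any offsets, $M$ is convex and $(1/\tau)$-smooth, and $\nabla M(q)$ is a probability vector. Composing $M$ with smooth, Lipschitz, convex functions therefore gives a smooth convex function. The proof is in Appendix~\ref{app:smooth}.

\section{Discussion}

In finite dimension, the complexity of stochastic convex optimization can be polynomially larger than the sum of its deterministic and statistical parts, even for smooth objectives and Gaussian noise. Several questions remain.
\begin{enumerate}
\item \emph{The exponent.} What is the least $\alpha$ for which $\tilde O(d+d(\sigma/\eps)^{\alpha}+\sigma^2/\eps^2)$ queries suffice? Theorem~\ref{thm:main} gives $\alpha\ge4/13$.
\item \emph{Moderate condition numbers.} When $HR/\eps\le d^2$, the algorithm of \citet{foster} uses $\tilde O(d+\sigma^2/\eps^2)$ queries. We show that this is impossible when $HR/\eps$ is a large enough power of $d$. Where does the transition occur?
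\item \emph{The noise spectrum.} Isotropic noise permits the additive rate for function values \citep{marsden}, while our noise is concentrated on about $(\sigma/\eps)^{10/13}$ coordinates. It would be useful to express the complexity in terms of the eigenvalues of $\Sigma$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem[Areces et al.(2026)]{areces} F.~Areces, J.~C.~Duchi, and M.~Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.
\bibitem[Bubeck et al.(2019)]{bubeck} S.~Bubeck, Q.~Jiang, Y.~T.~Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem[Dasgupta and Gupta(2003)]{dg} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures \& Algorithms}, 22(1), 2003.
\bibitem[Dwork et al.(2015)]{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
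\bibitem[Foster et al.(2019)]{foster} D.~J.~Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019. arXiv:1902.04686.
\bibitem[Lan(2012)]{lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133, 2012.
\bibitem[Marsden et al.(2025)]{marsden} A.~Marsden, L.~O'Carroll, A.~Sidford, and C.~Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
\bibitem[Miller et al.(2013)]{mpx} G.~L.~Miller, R.~Peng, and S.~C.~Xu. Parallel graph decompositions using random shifts. \emph{SPAA}, 2013.
\bibitem[Mulmuley et al.(1987)]{mvv} K.~Mulmuley, U.~V.~Vazirani, and V.~V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.
\bibitem[Nemirovski(1994)]{nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10(4), 1994.
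\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Sidford and Zhang(2023)]{sz} A.~Sidford and C.~Zhang. Quantum speedups for stochastic optimization. \emph{NeurIPS}, 2023.
\bibitem[Woodworth and Srebro(2016)]{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix
\section{Proofs from Section~\ref{sec:main}: Lower Bounds}\label{app:main}

We construct a random instance at unit scale and rescale it at the end. Throughout, $d$ exceeds a sufficiently large universal constant.

\subsection{The instance}

For a small universal constant $c_1\in(0,1)$, set
\[
k=\Big\lfloor c_1\Big(\frac{\sigma^2}{\eps^2\log d}\Big)^{2/13}\Big\rfloor,\qquad
p=\lceil5120\,k^{5/2}\log d\rceil,\qquad n=d-p,\qquad
T=\Big\lfloor\frac{dk}{1000\,b\log d}\Big\rfloor,
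\]
\[
L=8k^{3/4},\qquad \gamma=8L^2,\qquad s=\gamma\sqrt k,\qquad \Lambda=10\gamma\sqrt n,\qquad Q=d^{12}.
\]
If $C$ is large enough in terms of $c_1$, the hypotheses give $2\le k\le d^{4/13}$. Hence $p\le d/2$, $\gamma\le d$ and $T\le d^2$. We may assume $T\ge2$. Otherwise the claimed bound is below $1$ for small $c$, and at least one query is always needed.

Let $v_1,\dots,v_k$ be uniformly random orthonormal vectors in $\R^p$. Independently, let $U\in\R^{n\times p}$ have i.i.d.\ $N(0,\gamma^2)$ entries and rows $u_1,\dots,u_n$. For $0\le j\le k$, let $P_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_j$, and define
\[
W_j(y)=\max\Big\{\ip zy-\frac{\nrm z^2}{2L^2}\ :\ \nrm z\le L,\ \ |\ip z{v_i}|\le\frac1{\sqrt k}\text{ for all }i\le j\Big\}.
\]
This function is convex, $L$-Lipschitz and $L^2$-smooth. Its gradient is the unique maximizer $z$.

For $x=(y,w)\in\R^p\times\R^n$ define $N=k+2n+2$ convex \emph{pieces}:
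\begin{align*}
\text{chain:}\quad&\phi_j(x)=1-\tfrac{j}{2k}-\sqrt k\,\ip{v_j}y,\qquad j=1,\dots,k,\\
\text{rows:}\quad&\phi_{i,\pm}(x)=\pm\big(\Lambda w_i-\ip{u_i}y\big),\qquad i=1,\dots,n,\\
\text{wall:}\quad&\phi_{\rm wall}(x)=W_k(y)-1,\\
\text{ball:}\quad&\phi_{\rm ball}(x)=d^4\big(\sqrt{1+\nrm x^2}-2\big).
\end{align*}
Let $\phi(x)\in\R^N$ collect their values. Draw $M$ from Theorem~\ref{thm:smooth} with parameters $N,T,b,Q$, independently of everything else, and set
\[
F(x)=M(\phi(x)).
\]
The oracle has $\Sigma=\mathrm{diag}(s^2I_p,\,d^{-1}I_n)$ and $\varsigma=d^{-3}$. Since $\mathrm{tr}\,\Sigma\le ps^2+1=O(k^{13/2}\log d)$, we can choose $c_1$ so that
\begin{equation}\label{eq:var}
\mathrm{tr}\,\Sigma\le\Big(\frac{\sigma}{20\eps}\Big)^2 .
\end{equation}

Let $y^\circ=k^{-1/2}\sum_jv_j$. Let $\cV$ be the event that part 1 of Theorem~\ref{thm:smooth} holds, that $\nrm{Uy^\circ}\le\Lambda$, and that $\nrm U_F\le10\gamma\sqrt{np}$. Markov's inequality, applied to the squared norms, gives $\Pr(\cV)\ge0.97$.

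\begin{lemma}\label{lem:valid}
On $\cV$, the function $F$ is convex, $d^4$-Lipschitz, and $H_0$-smooth for a deterministic $H_0$ with $\log H_0=O(\log^2d/\log b)$. It has a minimizer of norm at most $3$, and it satisfies $0\le\min F\le0.1$ and $F(0)\le2$. Moreover, $F(x)\ge0.4$ implies $\nrm{\nabla F(x)}\ge1/15$.
\end{lemma}
\begin{proof}
The ball piece is $d^4$-Lipschitz, the other pieces are $d^3$-Lipschitz, and all pieces are $d^4$-smooth. Since $M$ is convex and $\nabla M$ is a probability vector, $F$ is convex and $d^4$-Lipschitz. By the chain rule we may take $H_0=Nd^8/\tau+d^4$.

By property 1(a), $F(0)\le2$ and $F(x)\ge\max\{0,\nrm x-2\}$. The point $x^\circ=(y^\circ,Uy^\circ/\Lambda)$ has $\nrm{x^\circ}^2\le2$, and every piece is nonpositive there. For the wall, this is because every feasible $z$ has $\ip z{y^\circ}\le1$. So $F(x^\circ)\le1/Q\le0.1$, and a minimizer of norm at most $3$ exists. If $F(x)\ge0.4$, convexity gives
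\[
\nrm{\nabla F(x)}\ge\frac{F(x)-F(x^\circ)}{\nrm{x-x^\circ}}\ge\frac{F(x)-0.1}{F(x)+4}\ge\frac1{15}.\qedhere
\]
\end{proof}

\subsection{An idealized oracle}

Fix an algorithm that makes $T-1$ queries, and regard its output as a $T$-th query. Write $x_t=(y_t,w_t)$ for the queries. A response of the Gaussian oracle is equivalent to the triple
\[
\big(\nabla F(x)+\xi,\quad F(x)-\ip{\nabla F(x)}x+\zeta,\quad F(x)+\zeta'\big).
\]
The \emph{idealized oracle} computes the label $\nu=\nu(\phi(x))$ and returns
\[
\Big(\sum_a\lambda_{\nu,a}\nabla\phi_a(x)+\xi,\quad
\sum_a\lambda_{\nu,a}\big(\phi_a(x)-\ip{\nabla\phi_a(x)}x\big)+\zeta,\quad \bar F+\zeta'\Big).
\]
If $\nrm x>3$, then $\bar F=\phi_{\rm ball}(x)$. Otherwise $\bar F$ is the point nearest to $\ip{\lambda_\nu}{\phi(x)}$ in the grid $\Gamma=Q^{-1}\mathbb Z\cap[-3d^4,3d^4]$. Note that $|\Gamma|\le Q^2$.

\begin{lemma}\label{lem:couple}
For every instance in $\cV$, the runs with the two oracles can be coupled so that they coincide with probability at least $0.99$.
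\end{lemma}
\begin{proof}
We compare the means of the three components at a common query.

By 1(c), the first components differ by at most $d^4/Q$.

For the second, $0\le M(q)-\ip{\nabla M(q)}q\le M(0)\le1/Q$ by 1(a) and convexity. Also $|\phi_a(x)-\ip{\nabla\phi_a(x)}x|\le2d^4$ for all $a$ and $x$. So by 1(c) the difference is at most $(1+2d^4)/Q$.

For the third, if $\nrm x>3$ then the ball piece is the largest, because it is at least $d^4\nrm x/3$ and the others are at most $1+d^3\nrm x$. If $\nrm x\le3$, then $\max_a\phi_a(x)\in[0,2d^4]$. In both cases 1(a) and 1(b) give $|F(x)-\bar F|\le3/Q$.

The noise is Gaussian with standard deviation at least $d^{-3}$ in every direction. The two responses are therefore within total variation distance $7d^7/Q$. Summing over $T\le d^2$ queries proves the claim.
\end{proof}

From now on we study the idealized run, which is defined whether or not $\cV$ holds.

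We realize its noise in a way that tracks what is learned about each row. Let $X_i(\theta)=\theta u_i+sB_i(\theta)$, where $B_1,\dots,B_n$ are independent standard Brownian motions in $\R^p$. Each row has a clock, initially at $0$. Given the current label $\nu$, put $\mu_i=\lambda_{\nu,(i,+)}-\lambda_{\nu,(i,-)}$, so that $\sum_i|\mu_i|\le1$. Advance the clock of row $i$ by $|\mu_i|$, and let $D_i$ be the resulting increment of $X_i$. With a fresh standard Gaussian vector $g$, the vector
\[
-\sum_i\mathrm{sign}(\mu_i)D_i+s\Big(1-\sum_i|\mu_i|\Big)^{1/2}g
\]
has law $N(-\sum_i\mu_iu_i,\,s^2I_p)$ given the instance and the past. We use it as the sum of the rows' contribution and the noise in the $y$-block of the gradient.

Call the algorithm's random bits, together with all noise other than the $B_i$, the \emph{seed}. The row pieces are linear, so they contribute zero to the second component. Thus $U$ affects a response only through the label, the grid value, and the increments of the $X_i$.

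\subsection{The floor can be found in only a few directions}

Say that $x=(y,w)$ is \emph{on the floor} if $\nrm{\Lambda w-Uy}_\infty\le1$. Say that a sequence of queries is \emph{spread} if the $y$-part of each is at distance more than $L^{-2}$ from the span of the preceding $y$-parts in the sequence.

\begin{lemma}\label{lem:count}
With probability at least $0.97$, the idealized run contains no spread sequence of $k-1$ queries on the floor.
\end{lemma}
\begin{proof}
Given everything except the offsets of $M$, each vector $\phi(x_t)$ is a function of the earlier labels. By part 2 of Theorem~\ref{thm:smooth}, the label sequence lies in $\cT$ with probability at least $0.98$.

A \emph{record} is an element of $\cT\times\Gamma^T$. There are at most $Q^{8bT}$ records. Fix one, and run the algorithm using its labels and grid values in place of the true ones. The record determines all clock advances. The clocks advance by at most $T$ in total, so at most $T/k\le n/2$ of them pass time $k$. Call the remaining rows \emph{light}.

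Condition on $v_1,\dots,v_k$, on the seed, on $X_i|_{[0,k]}$ for the light rows, and on all of $X_i$ for the other rows. This determines every query of the run. The light rows are conditionally independent Gaussian vectors with covariance
\[
(\gamma^{-2}+k/s^2)^{-1}I_p=(\gamma^2/2)I_p .
\]
Consider any $k-1$ times at which the queries form a spread sequence. For a light row, each inner product $\ip{u_i}{y}$ along the sequence has conditional standard deviation at least $\gamma/(\sqrt2L^2)=8/\sqrt2$, given the preceding ones. It falls in a prescribed interval of length $2$ with probability less than $1/e$. So all of these queries are on the floor with probability at most $e^{-(k-1)n/2}\le e^{-kd/8}$.

A union bound over records and times gives probability at most
\[
Q^{8bT}\,T^k\,e^{-kd/8}\le\exp\big(0.096\,kd+2k\log d-0.125\,kd\big)\le0.01 .
\]
Whenever the true label sequence is in $\cT$, the idealized run equals the run of some record. The lemma follows.
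\end{proof}

\subsection{Each step of the chain needs a new direction}

For $0\le j<k$, define \emph{run $j$} by changing the idealized oracle in two ways. Replace $W_k$ by $W_j$, and maximize only over labels that put zero weight on $\phi_{j+1},\dots,\phi_k$. All runs share the same randomness. Run $j$ does not use $v_{j+1},\dots,v_k$.

Let $\cE$ be the following event. For all $0\le j<i\le k$, all $1\le r\le k$, and all $y$ in the span of the $y$-parts of any $r$ queries of run $j$,
\begin{equation}\label{eq:generic}
|\ip{v_i}y|\le\frac1L\sqrt{\frac rk}\;\nrm{P_jy}.
\end{equation}

\begin{lemma}\label{lem:generic}
$\Pr(\cE)\ge0.99$.
\end{lemma}
\begin{proof}
Given $v_1,\dots,v_j$ and run $j$, the vector $v_i$ is uniform on the unit sphere of the range of $P_j$, which has dimension $p'\ge p/2$. For a fixed projection $\Pi$ of rank at most $r$ in this space and $\beta\ge6$, \citet[Lemma 2.2]{dg} give
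\[
\Pr\big(\nrm{\Pi v_i}^2\ge\beta r/p'\big)\le e^{r(1-\beta+\log\beta)/2}\le e^{-\beta r/4}.
\]
Take $\beta=40\log d$, and let $\Pi$ project onto the image under $P_j$ of the given span. Then $\beta r/p'\le r/(64k^{5/2})=r/(kL^2)$, and $\ip{v_i}y=\ip{\Pi v_i}{P_jy}$. So \eqref{eq:generic} fails for this span with probability at most $d^{-10r}$. A union bound gives total probability at most $k^2\sum_{r\ge1}T^rd^{-10r}\le0.01$.
\end{proof}

We record three consequences of $\cE$ for a single query $(y,w)$ of run $j$. All use \eqref{eq:generic} with $r=1$.

First, the maximizer $z$ in $W_j(y)$ has $P_jz$ equal to a multiple of $P_jy$, and $\nrm z\le L$. Hence $|\ip z{v_i}|\le1/\sqrt k$ for $i>j$, so $z$ is also feasible for $W_k$. It follows that
\begin{equation}\label{eq:agree}
W_k(y)=W_j(y),\qquad\nabla W_k(y)=\nabla W_j(y).
\end{equation}
Second, testing with $z=LP_jy/\nrm{P_jy}$, or with $z=0$ if $P_jy=0$, gives
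\begin{equation}\label{eq:wall}
\phi_{\rm wall}(x)\ge L\nrm{P_jy}-\tfrac32 .
\end{equation}
Third,
\begin{equation}\label{eq:future}
\big|\phi_i(x)-\big(1-\tfrac i{2k}\big)\big|\le\nrm{P_jy}/L\qquad\text{for }j<i\le k.
\end{equation}

Let $t_j$ be the first time at which the label in the idealized run puts positive weight on one of $\phi_j,\dots,\phi_k$, with $t_j=\infty$ if there is no such time up to $T$. Clearly $t_1\le\dots\le t_k$.

On $\cE$, \emph{the idealized run and run $j$ make the same queries up to and including time $\min\{t_{j+1},T\}$.} This follows by induction on time. At a common query before $t_{j+1}$, equation \eqref{eq:agree} shows that every label allowed in run $j$ has the same score in both runs. The overall maximizer is one of these labels. So both runs select it and return the same response.

\begin{lemma}\label{lem:chain}
On $\cV\cap\cE$, if $t_k\le T$, then $x_{t_2},\dots,x_{t_k}$ is a spread sequence of queries on the floor.
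\end{lemma}
\begin{proof}
Fix $1\le j<k$ and let $x=(y,w)=x_{t_{j+1}}$. This is a query of run $j$. By 1(b), some chain piece of index greater than $j$ is within $1/Q$ of the largest piece. By \eqref{eq:wall} and \eqref{eq:future},
\[
L\nrm{P_jy}-\tfrac32\ \le\ \max_a\phi_a(x)\ \le\ 1-\frac{j+1}{2k}+\frac{\nrm{P_jy}}L+\frac1Q .
\]
Since $L\ge8$, this forces $\nrm{P_jy}\le3/L$. As $3/L^2+1/Q\le1/(4k)$, we obtain
\[
\max_a\phi_a(x)\le1-\frac j{2k}-\frac1{4k}.
\]
Applied to the rows, this shows that $x$ is on the floor. Applied to $\phi_j$, it gives
\begin{equation}\label{eq:push}
\ip{v_j}y\ge\frac1{4k^{3/2}}=\frac{16}{L^2}.
\end{equation}

Suppose that $\nrm{y-y'}\le L^{-2}$ for some $y'\in\mathrm{span}(y_{t_1},\dots,y_{t_j})$. These $j$ queries belong to run $j-1$, so \eqref{eq:generic} gives $|\ip{v_j}{y'}|\le\nrm{P_{j-1}y'}/L$. Also
\[
\nrm{P_{j-1}y'}\le\nrm{P_{j-1}y}+L^{-2}\le\ip{v_j}y+3/L+L^{-2}.
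\]
Therefore
\[
\ip{v_j}y\le\frac1{L^2}+\frac{\ip{v_j}y+3/L+L^{-2}}{L}\le\frac{\ip{v_j}y}8+\frac5{L^2}.
\]
This gives $\ip{v_j}y<6/L^2$, contradicting \eqref{eq:push}.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $0.92$, the events $\cV$ and $\cE$ hold, the conclusion of Lemma~\ref{lem:count} holds, and the coupling of Lemma~\ref{lem:couple} succeeds. In that case $t_k>T$ by Lemma~\ref{lem:chain}, so the output $x_T$ is a query of run $k-1$. By 1(a), \eqref{eq:wall} and \eqref{eq:future},
\[
F(x_T)\ge\max\Big\{L\nrm{P_{k-1}y_T}-\tfrac32,\ \ \tfrac12-\nrm{P_{k-1}y_T}/L\Big\}\ge0.4 .
\]
By averaging, there is a fixed instance in $\cV$ for which $F(x_T)\ge0.4$ with probability at least $0.9$ under the Gaussian oracle. By Lemma~\ref{lem:valid}, for this instance
\begin{equation}\label{eq:unit}
\Pr\big(F(x_T)-\min F\ge0.3\big)\ge0.9,\qquad\E\nrm{\nabla F(x_T)}\ge\frac{0.9}{15}>\frac1{20}.
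\end{equation}

Now replace $F$ by $x\mapsto20\eps\rho\,F(x/\rho)$ for some $\rho>0$, and scale the oracle accordingly. Gradients and gradient noise are multiplied by $20\eps$. So the variance is at most $\sigma^2$ by \eqref{eq:var}, and the expected gradient norm at the output exceeds $\eps$. The new function has smoothness $20\eps H_0/\rho$, a minimizer of norm at most $3\rho$, and initial gap at most $40\eps\rho$. The value accuracy is $20\eps\rho/d^3$.

Take $\rho=R/3$ in the domain-bounded case and $\rho=\Delta/(40\eps)$ in the range-bounded case. The hypothesis on $H$ places the function in the required class, and the value accuracy is as claimed. Hence
\[
\mathsf m_\eps\ge T\ge\frac{c\,d}{b\log^2d}\Big(\frac\sigma\eps\Big)^{4/13}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Use the same construction with $b=2$, $\eps=0.6\,\delta/R$ and $\rho=R/3$. Function values are multiplied by $4\delta$ and gradients by $12\delta/R$. By \eqref{eq:unit}, any algorithm with fewer than $T$ queries has suboptimality at least $1.2\,\delta$ with probability at least $0.9$ on some instance. When $d=\sigma^2R^2/\delta^2$, we have $T=\tilde\Omega(d^{15/13})$.
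\end{proof}

\section{Proofs from Section~\ref{sec:smooth}: Smoothing}\label{app:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\textbf{Construction.} Let $J$ be the least integer with $b^J\ge Q^4$. Then $b^J\le Q^5$ and $J=O(\log Q/\log b)$. Put $\omega=Q^{-12}$ and
\[
\kappa_i=\omega^{2i},\qquad\eta_i=\omega^{2i+1},\qquad\delta_i=4b\,\omega^{2i+2},\qquad\tau=\delta_J/Q^6 .
\]
Thus $\log(1/\tau)=O(\log^2Q/\log b)$.

The \emph{nodes} of level $0$ are the indices $a\in[N]$. For $1\le i\le J$, a node of level $i$ is an ordered $b$-tuple of nodes of level $i-1$, called its children. Repetitions are allowed. The \emph{tree} of a node consists of the node and all its descendants. Each node $\nu$ receives an independent standard exponential variable $E_\nu$.

At level $0$, set $\lambda_a=e_a$ and $c_a=\eta_0E_a$. For a node $\nu=(\alpha_1,\dots,\alpha_b)$ of level $i$, set
\[
\lambda_\nu=\frac1b\sum_{l}\lambda_{\alpha_l},\qquad
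c_\nu=\frac1b\sum_lc_{\alpha_l}+\kappa_i\Big(\frac1b\sum_l\nrm{\lambda_{\alpha_l}}^2-\nrm{\lambda_\nu}^2\Big)+\eta_iE_\nu .
\]
The term in parentheses is the variance of the children's vectors, and it lies in $[0,1]$. The labels are the nodes of level $J$.

There are at most $2N^{b^J}\le2Q^{Q^5}$ nodes. So with probability at least $0.99$, every $E_\nu$ is at most $Q^6$. Call this event $G$.

Write $\val_\nu(q)=\ip{\lambda_\nu}q+c_\nu$, and let $M_i(q)$ be the largest value at level $i$. A node of level $i$ is \emph{near-top} at $q$ if its value is at least $M_i(q)-\delta_i$.

\textbf{Children of near-top nodes are near-top.} The value of a node of level $i\ge1$ is the average of its children's values plus a nonnegative bonus. Considering constant tuples shows that $M_i\ge M_{i-1}$. If the variables of level $i$ are at most $Q^6$, the bonus is at most $2\kappa_i$. In that case, a child $\alpha$ of a near-top node $\nu$ satisfies
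\[
M_{i-1}-\delta_i\le\val_\nu\le M_{i-1}-\frac{M_{i-1}-\val_\alpha}{b}+2\kappa_i .
\]
Hence $M_{i-1}-\val_\alpha\le b(\delta_i+2\kappa_i)\le4b\kappa_i=\delta_{i-1}$, as claimed.

\textbf{Part 1.} Assume $G$ and fix $q$. For (a),
\[
\max_aq_a\le M_0\le M_J\le M\le M_J+\tau\log|\cN|\le\max_aq_a+\eta_0Q^6+2\sum_{i\ge1}\kappa_i+\delta_J\le\max_aq_a+\frac1Q .
\]
For (b), the support of $\lambda_{\nu(q)}$ consists of the level-$0$ nodes in the tree of $\nu(q)$. Each such node $a$ is near-top, so $q_a\ge\max_{a'}q_{a'}-\delta_0-\eta_0Q^6\ge\max_{a'}q_{a'}-1/Q$.

For (c), let $A_i$ be the largest squared distance between the vectors of two near-top nodes of level $i$. Then $A_0\le2$. Take near-top nodes $\nu,\nu'$ of level $i\ge1$. Form a random node $\nu''$ by copying each of its $b$ children from the corresponding position of $\nu$ or $\nu'$, using independent fair coins. All these children are near-top, so
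\[
\E\nrm{\lambda_{\nu''}}^2\le\Big\|\frac{\lambda_\nu+\lambda_{\nu'}}2\Big\|^2+\frac{A_{i-1}}{4b}
=\frac{\nrm{\lambda_\nu}^2+\nrm{\lambda_{\nu'}}^2}2-\frac{\nrm{\lambda_\nu-\lambda_{\nu'}}^2}4+\frac{A_{i-1}}{4b}.
\]
Apart from the terms $-\kappa_i\nrm{\lambda_\nu}^2$ and $\eta_iE_\nu$, the value of a node is a sum over its positions. Therefore
\[
M_i\ge\E\,\val_{\nu''}\ge M_i-\delta_i-\eta_iQ^6+\frac{\kappa_i}4\Big(\nrm{\lambda_\nu-\lambda_{\nu'}}^2-\frac{A_{i-1}}b\Big).
\]
Rearranging gives $A_i\le A_{i-1}/b+5Q^{-6}$, and so $A_J\le2Q^{-4}+10Q^{-6}\le4Q^{-4}$.

Every near-top label thus has its vector within $\ell_1$ distance $2\sqrt N/Q^2\le1/(2Q)$ of $\lambda_{\nu(q)}$. The remaining labels have total softmax weight at most $|\cN|e^{-Q^6}\le1/(4Q)$, and their vectors are within $\ell_1$ distance $2$. Since $\nabla M(q)$ is the softmax average of the vectors $\lambda_\nu$, this proves (c).

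\textbf{Part 2: the set $\cT$.} Given a sequence of labels, call a node \emph{seen} once it has appeared in the tree of one of them. Call a node \emph{bad} if the first tree in which it appears contains a different node of the same level. Let $\cT$ be the set of sequences of length $T$ with no bad node.

We count the choices for the next label in such a sequence. It may repeat an earlier label, which gives at most $T$ choices. Otherwise, take an unseen node of lowest level in its tree. This is the only node of its level in the tree, so it determines the label. It is either one of the $N$ nodes of level $0$ or a $b$-tuple of seen nodes. At most $2Tb^J\le2Q^6$ nodes are ever seen. The number of choices is therefore at most $T+N+(2Q^6)^b\le Q^{7b}$, and $|\cT|\le Q^{7bT}$.

\textbf{Part 2: bad nodes are unlikely.} Fix the adaptive rule and a node $\nu$ of level $i$. Condition on all the exponential variables except $E_\nu$, and suppose that they are at most $Q^6$. Whatever the value of $E_\nu$, all level-$i$ nodes in the tree of a selected label are then near-top, since that argument uses only the variables of levels above $i$.

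Run the rule after deleting every label whose tree contains $\nu$, and let $\tilde q^1,\dots,\tilde q^T$ be the resulting queries. They do not depend on $E_\nu$. If $\nu$ is unseen before time $t$ in the true run, then $q^t=\tilde q^t$. Define $\theta_t$ by
\[
\val_\nu(\tilde q^t)-\max_{\nu'\ne\nu\text{ of level }i}\val_{\nu'}(\tilde q^t)=\eta_i(E_\nu-\theta_t).
\]
These numbers do not depend on $E_\nu$ either. Let $\theta=\min_t\theta_t$ and $h=\delta_i/\eta_i=4b\omega$. We have two implications.
\begin{itemize}
\item If $\nu$ is bad, then at its first appearance both $\nu$ and another node of level $i$ are near-top. So $|E_\nu-\theta_t|\le h$ for some $t$.
\item If $E_\nu>\theta+h$, then $\nu$ is seen. Indeed, take $t$ with $\theta_t=\theta$. If $\nu$ is unseen before time $t$, then it is the only near-top node of level $i$ at $q^t$, so it lies in the tree of $\nu(q^t)$.
\end{itemize}
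By the form of the exponential density, the conditional probabilities satisfy
\[
\Pr(\nu\text{ is bad})\le2hT\,e^{-\max\{\theta-h,0\}}\le2hTe^{2h}\Pr(E_\nu>\theta+h)\le4hT\Pr(\nu\text{ is seen}).
\]
Integrate over the conditioning and sum over $\nu$. Since at most $2Tb^J$ nodes are seen,
\[
\Pr(G\text{ holds and some node is bad})\le4hT\cdot2Tb^J\le32\,Q^{-4}\le0.01 .
\]
Together with $\Pr(G)\ge0.99$, this proves part 2.
\end{proof}

\end{document}
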